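\documentclass[preprint]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\g}{\gamma}
\newcommand{\vp}{\varepsilon}
\newcommand{\cB}{\overline{B}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{A sharp threshold for the Birth-Death-Move simulation of hardcore Gibbs Delaunay tessellations on a large torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Periodic Gibbs Delaunay tessellations on the unit square are considered, in which every edge is longer than $\vp$ and every circumradius is smaller than $\alpha$. This interaction is not hereditary, so that the irreducibility of the Birth-Death-Move algorithm becomes a geometric problem. Dereudre and Lavancier proved convergence when $2\vp<\alpha<1/2$. For $\vp<1/20$, the exact range is determined here: the algorithm converges to the model from every allowed initial configuration if $\alpha>\vp$, and from none if $\alpha\le\vp$. The main step concerns saturated packings of equal discs in a square torus whose side exceeds twenty diameters. Any two of them are shown to be connected by births, deaths and moves of single discs, within an arbitrarily small neighbourhood of the set of saturated packings. Convergence also follows for the model with a lower bound on the angles, for every bound less than $\pi/6$.
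\end{abstract}

\end{frontmatter}

\section{Introduction}

Gibbs Delaunay and Voronoi tessellations serve as models for cellular structures which are more regular than a Poisson tessellation. The regularity may be enforced by a geometric hardcore interaction, which forbids some sizes or shapes of cells. The existence of such models is proved in \cite{D} and \cite{DDG}, and their estimation is studied in \cite{DL09}. In practice they are handled by simulation, with the Birth-Death-Move Metropolis-Hastings algorithm (see \cite{GM} and \cite{MW}).

For a classical Gibbs process, this algorithm is irreducible because the points can be killed one after the other. The argument is lost as soon as large cells are forbidden. A birth may then create a short edge, a death may create a large triangle, and one has to prove that any two allowed configurations are still linked by allowed steps.

This connectivity property was isolated by Dereudre and Lavancier \cite{DL} as their assumption {\bf H7}. Their Model 2, on the unit torus, requires edges longer than $\vp$ and circumradii smaller than $\alpha$. They introduce it for $\vp<\alpha$, and they prove {\bf H7} when $2\vp<\alpha<1/2$, hence convergence from almost every initial configuration. Their proof saturates the configuration and then clears a disc of radius $\vp$ for each point to be inserted, which explains the factor $2$. For their Model 1, where the angles are bounded below, they state without proof that {\bf H7} holds if the bound is small enough. Markov chain simulation has since been extended to three-dimensional Laguerre models in \cite{JS} and \cite{SPS}, and the difficulty of proving convergence for rigid models is recalled in \cite{SPS}. We know of no improvement of the condition $2\vp<\alpha$. A related question arises for a fixed number of hard discs. There, connectivity is proved in \cite{DLM} in a dilute regime, and jammed packings obstruct local algorithms (see \cite{HNL}). For general graphs, maximal independent sets cannot always be transformed into each other without leaving large holes on the way (see \cite{CR}).

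In the present article, we determine how far the result of \cite{DL} can be improved when $\vp<1/20$. The factor $2$ can be replaced by $1$, and no further. More precisely, the algorithm converges from every allowed initial configuration if $\alpha>\vp$, and from none if $\alpha\le\vp$ (Theorem \ref{thm2}). The threshold depends neither on the intensity nor on the smooth part of the interaction. For Model 1, we prove convergence for every angle bound less than $\pi/6$ (Theorem \ref{thm3}).

The difficult half is the convergence for $\alpha$ close to $\vp$. In this regime a hole has to be filled almost as soon as it can receive a point, and some allowed configurations are almost jammed. We deduce it from a connectivity theorem for saturated disc packings (Theorem \ref{thm1}), which does not refer to a particular interaction. Several ingredients are borrowed. Saturation is already the first step in \cite{DL}. Our reduction to a single local obstruction is in the spirit of Newman's lemma \cite{N}. The fact that a packing with few contacts can be deformed is classical in rigidity theory (see \cite{C} and Section 1.5 of \cite{CD}). The refinement used for Model 1 is the insertion of circumcentres of Chew \cite{Ch}.

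In Section \ref{models}, the two models and the algorithm are recalled. The results are stated and discussed in Section \ref{results}. The proofs are gathered in the appendix. They concern, in this order, the geometry of the holes of a packing, the connectivity theorem, its application to the two models, and the convergence of the Markov chain.

\section{The periodic Gibbs Delaunay tessellations}\label{models}

\subsection{Point configurations}

A configuration is a finite subset $\g$ of the torus $\T=\R^2/\Z^2$, and $\bar\g\subset\R^2$ denotes its periodic lift. We write $\g+x$ for $\g\cup\{x\}$, $\g-x$ for $\g\setminus\{x\}$, and $|x-y|$ for the distance, on the torus as in the plane. A sequence $\g_n$ converges to $\g$ if, for large $n$, it has the cardinality of $\g$ and its points, suitably numbered, converge to those of $\g$.

A Delaunay triangle of $\g$ is a triple of points of $\bar\g$ lying on an empty circle, that is a circle with no point of $\bar\g$ inside. For $\g\neq\emptyset$, we put
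$$\delta(\g)=\min\{|x-y|:\ x,y\in\bar\g,\ x\neq y\},\qquad r(\g)=\max_{p\in\T}d(p,\g).$$
These functions are continuous. They are respectively the shortest side and the largest circumradius of the Delaunay triangles of $\g$.

\subsection{Two reference models}

Let $\pi^z$ be the Poisson process on $\T$ with intensity $z>0$. We consider a probability measure $\bar P$ with a density $f$ with respect to $\pi^z$. The configurations in $\OO=\{f>0\}$ are called allowed. The following assumption is in force throughout.

\begin{itemize}
\item[{\bf A}] The set $\OO$ is open and does not contain the empty configuration. Moreover, $\int f(\xi\cup\eta)\,\pi^z(d\eta)<\infty$ for every configuration $\xi$.
\end{itemize}

We keep the numbering of \cite{DL} for the examples.

\medskip
{\it Model 1: a lower bound on the angles.} Let $0<\alpha_0<\pi/3$. A non-empty configuration is allowed if all the angles of its Delaunay triangles are larger than $\alpha_0$. On this set, $f(\g)$ is proportional to $\prod_{x\in\g}g(x)$, where $g:\T\to(0,\infty)$ is integrable. A non-stationary intensity is thus included in $f$.

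\medskip
{\it Model 2: bounds on the edges and on the circumradii.} Let $\vp,\alpha>0$ and $\theta\in\R$. The allowed set is
\begin{equation}\label{allowed}
\OO=\{\g\neq\emptyset:\ \delta(\g)>\vp,\ r(\g)<\alpha\}.
\end{equation}
On this set, $f(\g)$ is proportional to $\exp(-\theta\sum_T \mathrm{Per}(T))$, where the perimeters are summed over one period of the Delaunay triangulation.

\medskip
Each model is defined, and satisfies {\bf A}, as soon as its allowed set is not empty. For Model 1, openness holds because a limit of Delaunay triangles is a Delaunay triangle. Configurations with four points on an empty circle form a closed null set. We do not discard them, and any measurable rule may be used to triangulate them in Model 2.

\subsection{Algorithm of simulation}

From an allowed configuration $\g$ with $n$ points, the algorithm makes one of the following proposals, each with probability $1/3$.
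\begin{enumerate}
\item Birth: $x$ is uniform on $\T$, and $\g+x$ is accepted with probability $1\wedge\frac{zf(\g+x)}{(n+1)f(\g)}$.
\item Death: $x$ is uniform on $\g$, and $\g-x$ is accepted with probability $1\wedge\frac{nf(\g-x)}{zf(\g)}$.
\item Move: $x$ is uniform on $\g$, $y$ is Gaussian modulo $\Z^2$ with mean $x$ and covariance $\sigma^2I$, $\sigma>0$, and $\g-x+y$ is accepted with probability $1\wedge\frac{f(\g-x+y)}{f(\g)}$.
\end{enumerate}
The resulting kernel $Q$ is reversible with respect to $\bar P$ (see \cite{MW}, Chapter 7). We say that the algorithm converges from $\g$ if $Q^k(\g,\cdot)$ tends to $\bar P$ in total variation.

\begin{definition}\label{connected}
A step consists in adding one point, removing one point, or replacing one point by another. Two configurations of an open set $\OO$ are connected in $\OO$ if a finite sequence of steps leads from one to the other without leaving $\OO$.
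\end{definition}

The classes of this equivalence relation are open, since a small perturbation can be carried out one point at a time. For the same reason, a sequence of steps between non-degenerate configurations can be perturbed so as to avoid four points on an empty circle. The assumption of \cite{DL} is the following.

\begin{itemize}
\item[{\bf H7}] Any two allowed configurations are connected in $\OO$.
\end{itemize}

\begin{proposition}\label{markov}
Assume {\bf A}. If {\bf H7} holds, the algorithm converges from every allowed configuration. Otherwise, it converges from none.
\end{proposition}

Convergence from $\bar P$-almost every configuration is proved in \cite{DL}. The extension is useful because the algorithm is usually started from a lattice, and the lattices form a null set.

\section{Range of convergence of the algorithm}\label{results}

\subsection{Connectivity of the saturated packings}

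\begin{definition}
A configuration is an $\ell$-packing if its points are at mutual distances at least $\ell$. It is an $\ell$-net if, in addition, every point of $\T$ is at distance at most $\ell$ from it.
\end{definition}

An $\ell$-net is the set of centres of a saturated packing of discs with diameter $\ell$, in the sense that no further disc fits without touching the others.

\begin{theorem}\label{thm1}
Let $0<\ell<1/20$, and let $\OO$ be an open set of configurations which contains all the $\ell$-nets. Then any two $\ell$-nets are connected in $\OO$.
\end{theorem}

Let us describe the proof. If the theorem fails, there is a packing with two nearby free positions $t$ and $t'$ such that the class of any completion is decided by which of them is occupied. They lie on both sides of a narrow passage between two discs. We choose this situation with $|t-t'|$ minimal, and we widen the passage to get a contradiction. The obstacle is that the rest of the packing may be jammed. But a large jammed structure needs discs with four contacts, and in the plane such a disc can always be killed, or moved to a position without contact, while the packing remains saturated.

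\subsection{For Model 2}

\begin{theorem}\label{thm2}
Consider Model 2 with $0<\vp<1/20$, and with any $z>0$, $\theta\in\R$ and $\sigma>0$.
\begin{itemize}
\item[(i)] If $\alpha>\vp$, then {\bf H7} holds and the algorithm converges from every allowed configuration.
\item[(ii)] If $\alpha\le\vp$ and the set (\ref{allowed}) is not empty, then {\bf H7} fails and the algorithm converges from no allowed configuration.
\end{itemize}
\end{theorem}

The proof shows that the model is defined at least for all $\alpha\ge0.635\,\vp$. The threshold $\alpha=\vp$ is thus a limit of the algorithm, and not of the model. The case $\vp\ge1/20$ is not covered by Theorem \ref{thm2}, and we do not claim that this constant is optimal.

\begin{remark}
The importance of the moves is stressed in \cite{DL}, and (i) is indeed false without them. Fix the ratio $\alpha/\vp$ in $(1,\sqrt3)$ and let $\vp$ be small. A periodic, almost equilateral lattice with side close to $(\alpha+\sqrt3\,\vp)/2$ satisfies $\delta>\alpha$ and $r<\vp$. It is allowed but accepts no birth and no death, and the same holds for all nearby configurations.
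\end{remark}

\subsection{For Model 1}

\begin{theorem}\label{thm3}
In Model 1 with $0<\alpha_0<\pi/6$, {\bf H7} holds and the algorithm converges from every allowed configuration.
\end{theorem}

No condition of scale appears here, because an allowed triangulation can be refined as much as needed. We do not know whether $\pi/6$ is the threshold. The value $\alpha_0=\pi/6$ itself, which is simulated in \cite{DL}, is not covered.

\appendix
\section{}

\subsection{Geometry of the holes of a packing}

In this subsection we work in the plane with $\ell=1$, and a packing is a set of points at mutual distances at least $1$. We denote by $B(x)$ and $\cB(x)$ the open and closed discs with centre $x$ and radius $1$. For a set of points $\xi$, we put
$$F(\xi)=\{p:\ d(p,\xi)\ge1\},\qquad U(\xi)=\{p:\ d(p,\xi)>1\}.$$
Let $|w-t|=1$ and $0<|p-t|\le1$, and let $\psi$ be the angle between $w-t$ and $p-t$. Then
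\begin{equation}\label{angle}
|p-w|\ge1\iff |p-t|\ge2\cos\psi .
\end{equation}
In this case $\psi\ge\pi/3$, and $\psi>\pi/3$ if $|p-t|<1$ or $|p-w|>1$.

\begin{definition}
A gate is a quadruple $(u,v,t,t')$ such that $u\neq v$, $0<|t-t'|<1$, and both $u$ and $v$ are at distance $1$ from $t$ and from $t'$.
\end{definition}

We attach to a gate the coordinates in which
$$u=(-\cos\beta,0),\quad v=(\cos\beta,0),\quad t=(0,\sin\beta),\quad t'=(0,-\sin\beta),$$
where $0<\beta<\pi/6$, and we write $e(\omega)=(\sin\omega,\cos\omega)$. Let $G=F(\{u,v\})$ and
\begin{align*}
A&=G\cap\{t+se(\omega):\ 0\le s\le1,\ |\omega|\le\pi/6+\beta\},\\
M&=G\cap\{t'+se(\omega):\ 0<s\le1,\ |\omega|\le\pi/6-\beta\}.
\end{align*}
Let $A'$ and $M'$ be their mirror images in the line $(uv)$. By (\ref{angle}),
\begin{equation}\label{split}
G\cap\cB(t)=A\cup M',\qquad G\cap\cB(t')=A'\cup M .
\end{equation}
Thus $M$ is the part of $G\cap\cB(t')$ which lies beyond the passage between $u$ and $v$. Each statement below has a mirror version, which we use freely.

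\begin{lemma}\label{gate}
Let $(u,v,t,t')$ be a gate and $r_0=2\sin(\pi/6-\beta)<1$.
\begin{itemize}
\item[(a)] The set $M$ is compact, contains $t$, and lies in the sector
$$S=\{t+re(\omega):\ 0\le r\le r_0,\ |\omega|\le\pi/6\}.$$
If $y\in M\cap B(t')$ and $y\ne t$, the angle between $y-t$ and $e(0)$ is less than $\pi/6$. In particular $M\subset A$, $\diam M<1$, and $M\cap B(t')$ is relatively open in $G$.
\item[(b)] If $y\in M$ and $p\in A$, then $|y-p|\le1$. The inequality is strict if $p\in B(t)$.
\item[(c)] If $y\in M$ and $y'\in M'$, then $|y-y'|^2\ge|y-t'|^2+|t'-y'|^2$.
\item[(d)] Let $\xi$ be a packing which contains $u$ and $v$. If $F(\xi)$ meets both $M$ and $M'$, then $t,t'\in F(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{angle}), $M$ is the set of the points $t'+se(\omega)$ with $|\omega|\le\pi/6-\beta$ and $2\sin(\beta+|\omega|)\le s\le1$. It is therefore compact and contains $t$. For a fixed $\omega\ge0$, these points form a segment with ends
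$$p_0=t+2\sin\omega\; e(\beta+\omega),\qquad p_1=t+(\sin\omega,\ \cos\omega-2\sin\beta).$$
For $\omega=\pi/6-\beta$, both ends are equal to $t+r_0e(\pi/6)$. The norms of $p_0-t$ and $p_1-t$, and their angles with $e(0)$, increase strictly with $\omega$. So both ends are in $S$, and so is the segment by convexity. If $s<1$, then $\omega<\pi/6-\beta$, which gives the strict bound on the angle. The case $\omega\le0$ is symmetric. Finally, $\diam S=r_0$, and by (\ref{split}) the set $M\cap B(t')$ is the part of $G\cap B(t')$ with positive ordinate.

(b) Put $r=|y-t|$ and $s=|p-t|$. The angle between $y-t$ and $p-t$ is at most $\pi/3+\beta$, and $2\cos(\pi/3+\beta)=r_0\ge r$. Hence
$$|y-p|^2\le r^2+s^2-r^2s=s^2+r^2(1-s)\le s^2+1-s\le1 .$$
Since $r<1$, the second inequality is strict when $s<1$.

(c) Each of the vectors $y-t'$ and $t'-y'$ vanishes or makes an angle at most $\pi/6$ with $e(0)$. Their scalar product is therefore non-negative.

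(d) Suppose that $w\in\xi\cap B(t)$. Then $w\notin\{u,v\}$, so $w\in G$, and $w\in A\cup M'$ by (\ref{split}). If $w\in A$, then $M\subset B(w)$ by (b). If $w\in M'$, then $M'\subset B(w)$ by (a). Both cases contradict the assumption. The same argument applies to $t'$.
\end{proof}

Gates appear whenever a free position cannot approach another one.

\begin{lemma}\label{nearest}
Let $\xi$ be a packing and let $t,x\in F(\xi)$ with $0<|x-t|<1$. Suppose that no segment contained in $F(\xi)$ starts from $t$ in a direction $n$ such that $n\cdot(x-t)>0$. Then there is a gate $(u,v,t,t')$ with $u,v\in\xi$ and $x\in M'$.
\end{lemma}

\begin{proof}
Let $W$ be the set of the points of $\xi$ at distance $1$ from $t$. If $n\cdot(w-t)\le0$ for all $w\in W$, a short segment from $t$ in the direction $n$ lies in $F(\xi)$, so $n\cdot(x-t)\le0$. By Farkas' lemma, $x-t$ is in the convex cone generated by the vectors $w-t$, $w\in W$. It is thus a positive combination of one of them, or of two linearly independent ones. By (\ref{angle}), it makes an angle larger than $\pi/3$ with each of them. Hence two vectors $u-t$ and $v-t$ are needed, and their angle lies in $(2\pi/3,\pi)$. Putting $t'=u+v-t$ gives a gate. The ordinate of $x$ is smaller than that of $t$, so $x\in M'$ by (\ref{split}).
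\end{proof}

The next lemma says that a small hole has at most two exits leading to compatible free positions.

\begin{lemma}\label{three}
Let $\xi$ be a packing and let $K\subset F(\xi)$ be non-empty, compact and connected. Suppose that every segment contained in $F(\xi)$ which starts from a point of $K$ has an initial piece in $K$. Then there are no points $x_1,x_2,x_3\in F(\xi)\setminus K$, at mutual distances at least $1$, such that $K\subset B(x_1)\cap B(x_2)\cap B(x_3)$.
\end{lemma}

\begin{proof}
Suppose that such points exist, and let $t_i$ be a point of $K$ nearest to $x_i$. Lemma \ref{nearest} gives a gate $(u_i,v_i,t_i,t_i')$ with $u_i,v_i\in\xi$ and $x_i\in M_i'$. Let $n_i$ be its vector $e(0)$.

If $y\in K\cap M_i$, then $|y-t_i'|\le|y-x_i|<1$ by Lemma \ref{gate}(c). By Lemma \ref{gate}(a), $K\cap M_i$ is therefore both open and closed in $K$. It contains $t_i$, so $K\subset M_i\cap B(t_i')$. Consequently,
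\begin{equation}\label{cone}
\text{for all } y\in K\setminus\{t_i\},\ \text{ the angle between } y-t_i \text{ and } n_i \text{ is less than } \pi/6 .
\end{equation}
If $t_1,t_2,t_3$ were distinct, they would form a triangle, possibly flat, with three angles less than $\pi/3$. So we may assume that $t_1=t_2$.

Let $\Gamma_i$ be the open convex angular sector at $t_i$ bounded by the rays through $u_i$ and $v_i$. Its opening exceeds $2\pi/3$ and its bisector has direction $-n_i$. It contains no point of $\xi$ at distance $1$ from $t_i$, because such a point would be in $M_i'$, hence in $B(x_i)$. It follows that, if $t_i=t_j$ with $i\ne j$, the sectors $\Gamma_i$ and $\Gamma_j$ are equal or disjoint. Equality would give $x_i,x_j\in M_i'$, which contradicts $|x_i-x_j|\ge1$.

So $\Gamma_1$ and $\Gamma_2$ are disjoint, and the angle between $n_1$ and $n_2$ exceeds $2\pi/3$. By (\ref{cone}), $K=\{t_1\}$. But then $t_3=t_1$, and we obtain three disjoint sectors with the same apex and openings larger than $2\pi/3$. This is impossible.
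\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We rescale so that $\ell=1$. The torus has side $L>20$, and we simply speak of packings and nets. The sets $F(\xi)$ and $U(\xi)$ are now subsets of the torus, and a packing is a net if and only if $U(\xi)=\emptyset$. Discs of radius $5$ in the torus are isometric to Euclidean discs, so the local statements of Lemmas \ref{gate}--\ref{three} apply.

The packings form a compact set, and so do the nets. Every packing is contained in a net, obtained by adding points of $U$ one at a time. A packing which contains a net is itself a net, connected to the smaller one by births.

\subsubsection*{Decided packings}

We say that a packing $\xi$ is \emph{decided} if all the nets which contain it belong to the same class of $\OO$. This class is then denoted by $c(\xi)$. Every packing which contains $\xi$ is then decided, with the same class. We have to prove that the empty packing is decided.

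\begin{lemma}\label{decided}
Let $\xi$ be a packing.
\begin{itemize}
\item[(a)] If $\xi$ is decided, then every packing close enough to $\xi$ is decided, with the same class.
\item[(b)] If $\diam U(\xi)\le1$, where $\diam\emptyset=0$, then $\xi$ is decided.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise there are packings $\xi_n\to\xi$ and nets $\g_n\supset\xi_n$ outside the class $c(\xi)$. A subsequence of $\g_n$ converges to a net which contains $\xi$. This is impossible since the class $c(\xi)$ is open.

(b) We may assume that $U(\xi)\neq\emptyset$. The packings $\xi+p$, $p\in U(\xi)$, are nets and differ from each other by one move. Let $\g\supset\xi$ be a net, and let $\g_0$ be a minimal net such that $\xi\subset\g_0\subset\g$. Choose $q\in\g_0\setminus\xi$. By minimality there is a point $p\in U(\g_0-q)\subset U(\xi)$. The packing $\g_0-q+p$ contains the net $\xi+p$. Hence $\g$, $\g_0$, $\g_0-q+p$ and $\xi+p$ are nets of the same class.
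\end{proof}

\subsubsection*{Defects}

\begin{definition}
A defect consists of a packing $\xi$ and a gate $(u,v,t,t')$, with $u,v\in\xi$ and $t,t'\in F(\xi)$, such that $\xi+t$ and $\xi+t'$ are decided and $c(\xi+t)\neq c(\xi+t')$. It is complete if $U(\xi+t+t')=\emptyset$. Its contacts are the pairs of points of $\xi+t+t'$ at distance exactly $1$.
\end{definition}

Any defect can be made complete by adding to $\xi$, one at a time, points of $U(\xi+t+t')$. This changes neither the gate nor the contacts.

\begin{lemma}\label{exists}
If the empty packing is not decided, there exists a defect.
\end{lemma}

\begin{proof}
Let $\xi$ be an undecided packing of maximal cardinality, and put $F=F(\xi)$. For each $p\in F$, the packing $\xi+p$ is decided, and we call $c(\xi+p)$ the colour of $p$. By Lemma \ref{decided}(a), the colour is locally constant on the compact set $F$. It is not constant. Indeed, $\xi$ is not a net, so every net which contains $\xi$ contains some $\xi+p$.

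Choose $t,x\in F$ with different colours and $|t-x|$ minimal. We have $|t-x|<1$, since otherwise $\xi+t+x$ would be a packing. The colour is constant on every segment contained in $F$. By minimality, Lemma \ref{nearest} applies and gives a gate $(u,v,t,t')$ with $u,v\in\xi$ and $x\in M'$. By Lemma \ref{gate}(d), $t'\in F$. If $x\neq t'$, Lemma \ref{gate}(c) shows that $|t-t'|$ and $|t'-x|$ are both smaller than $|t-x|$. The points $t$, $t'$ and $x$ would then have the same colour. So $x=t'$, and we have a defect.
\end{proof}

By Lemma \ref{decided}(a), being decided is an open condition. The next lemma shows that, for complete defects, it can be replaced by a closed one.

\begin{lemma}\label{key}
In a complete defect, $\diam U(\xi+t)\le1$ and $\diam U(\xi+t')\le1$.
\end{lemma}

\begin{proof}
Put $F=F(\xi)\subset G$. By completeness, (\ref{split}) and Lemma \ref{gate}(a), we have $U(\xi)\subset A\cup A'$. Lemma \ref{gate}(b) then gives
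\begin{equation}\label{cover}
U(\xi+k)\subset A'\qquad\text{for all } k\in F\cap M .
\end{equation}
Let $K$ be the connected component of $t$ in the compact set $F\cap M$. By symmetry, it suffices to get a contradiction from the existence of $x_2,x_3\in U(\xi+t')$ with $|x_2-x_3|>1$.

We first show that $K$ contains a point $y$ with $|y-t'|=1$. Otherwise $K$ lies in $M\cap B(t')$, which is relatively open in $G$. Every segment in $F$ starting from $K$ then has an initial piece in $F\cap M$, hence in $K$. The set $U(\xi+t')$ is open, contained in $G\cap\cB(t)$ and disjoint from $M'$. So $x_2,x_3\in A\cap B(t)$, and $K\subset B(x_2)\cap B(x_3)$ by Lemma \ref{gate}(b). The points $x_1=t'$, $x_2$ and $x_3$ lie in $F\setminus K$ and are at mutual distances larger than $1$. This contradicts Lemma \ref{three}.

So $y$ exists. The configuration $\xi+y+t'$ is a packing, and it is a net by (\ref{cover}). Its class is $c(\xi+t')$. We now distinguish two cases.

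Suppose that $\diam U(\xi+t)>1$. The mirror argument gives $y'\in F\cap M'$ such that $\xi+t+y'$ is a net, whose class is $c(\xi+t)$. By Lemma \ref{gate}(c), $\xi+y+y'$ is a packing. It is a net by (\ref{cover}) and Lemma \ref{gate}(b). The two moves
$$\xi+y+t'\ \longrightarrow\ \xi+y+y'\ \longrightarrow\ \xi+t+y'$$
show that $c(\xi+t')=c(\xi+t)$, which is a contradiction.

Suppose that $\diam U(\xi+t)\le1$. Let $k\in K$ and $p,q\in U(\xi+k)\subset A'$. If $p$ or $q$ is in $M'$, then $|p-q|\le1$ by Lemma \ref{gate}(b). Otherwise both points are in $U(\xi+t)$ by (\ref{split}), and again $|p-q|\le1$. By Lemma \ref{decided}, $\xi+k$ is decided for all $k\in K$, and its class is locally constant, hence constant, on $K$. Thus $c(\xi+t)=c(\xi+y)=c(\xi+y+t')=c(\xi+t')$, which is again a contradiction.
\end{proof}

\begin{lemma}\label{compact}
The set of complete defects is compact.
\end{lemma}

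\begin{proof}
From any sequence of complete defects we can extract a subsequence such that $(\xi_n,u_n,v_n,t_n,t_n')$ converges to some $(\xi,u,v,t,t')$. Then $\xi$ is a packing, $t,t'\in F(\xi)$, $U(\xi+t+t')=\emptyset$, and $u,v$ are distinct points of $\xi$ at distance $1$ from $t$ and $t'$. Any two points of $U(\xi+t)$ belong to $U(\xi_n+t_n)$ for large $n$, so $\diam U(\xi+t)\le1$ by Lemma \ref{key}. By Lemma \ref{decided}, $\xi+t$ is decided and $c(\xi+t)=c(\xi_n+t_n)$ for large $n$. The same holds for $t'$, so $c(\xi+t)\neq c(\xi+t')$. This forces $t\neq t'$. It also forces $|t-t'|<1$, since $\xi+t+t'$ cannot be a packing. The limit is therefore a complete defect.
\end{proof}

\subsubsection*{Elimination of the defects}

Assume that the theorem is false. By Lemmas \ref{exists} and \ref{compact}, there is a defect for which $|t-t'|$ is minimal. Among such defects, we choose one with the smallest number of contacts, and we make it complete. Let $o$ be the midpoint of $t$ and $t'$. A point of $\xi$ is called \emph{remote} if its distance to $o$ exceeds $7/2$. It is then at distance more than $3$ from $t$ and $t'$.

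\medskip
{\it Step 1: a remote point has at most three contacts.}
Suppose that a remote point $w$ has at least four contacts, and select four of them. Their directions cut the circle into four arcs, each of length at least $\pi/3$. At most one arc is longer than $2\pi/3$, and none is longer than $\pi$. Put $V=U(\xi-w)\cap\cB(w)$. By (\ref{angle}), the direction from $w$ to a point of $V$ makes an angle larger than $\pi/3$ with each of the four directions. So $V$ lies in a sector of radius $1$ and opening $\pi/3$, and $\diam V\le1$.

If $V=\emptyset$, put $\xi^*=\xi-w$. Otherwise, put $\xi^*=\xi-w+w^*$ for some $w^*\in V$. In both cases $\xi^*$ is a packing and $U(\xi^*)\subset U(\xi)$. The point $w^*$, if present, has no contact and is at distance more than $2$ from $t$ and $t'$. By Lemmas \ref{key} and \ref{decided}(b), the packing $\xi^*+t$ is decided. By Lemma \ref{key} again, there is a net of the form $\xi+t$ or $\xi+t+p$, with $p\in U(\xi+t)\subset\cB(t')$. Replacing $\xi$ by $\xi^*$ in this net gives a net, and takes one step. So $c(\xi^*+t)=c(\xi+t)$, and the same holds for $t'$. We obtain a defect with the same gate and fewer contacts, which is impossible.

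\medskip
{\it Step 2: a remote point has zero or three contacts, and the contacts between remote points form no cycle.}
Suppose that $C$ is a set of $m\ge1$ remote points which are involved in at most $2m$ contacts in total, and that each of them has a contact with a point outside $C$. We look for vectors $\dot w$, $w\in C$, not all zero, such that
$$(w-w')\cdot(\dot w-\dot w')\ge0\qquad\text{for every contact }\{w,w'\},$$
where $\dot w'=0$ for $w'\notin C$. Imposing equality for all the contacts involving $C$ but one gives at most $2m-1$ homogeneous linear equations in $2m$ unknowns. We take a non-zero solution, and we choose its sign so as to satisfy the last inequality.

Move each $w\in C$ to $w+s\dot w$, with $s>0$ small. The squared length of a contact becomes
$$1+2s\,(w-w')\cdot(\dot w-\dot w')+s^2|\dot w-\dot w'|^2\ \ge\ 1 .$$
The inequality is strict for a contact between a point with $\dot w\neq0$ and a point outside $C$, and no new contact appears. By Lemma \ref{decided}(a), we obtain a defect with the same gate and fewer contacts. Hence no such set $C$ exists.

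Taking for $C$ a single point excludes remote points with one or two contacts. If the remote points contained a cycle, a shortest one would have no chord. By Step 1, each of its $m$ points would have exactly one contact outside the cycle, which gives $2m$ contacts in total. This is excluded as well.

\medskip
{\it Step 3: every point with a contact is at distance at most $19/2$ from $o$.}
Let $w$ be a point with a contact and $|w-o|>19/2$. All the points joined to $w$ by a path of at most six contacts are remote. By Step 2, their number, including $w$, is $1+3(2^6-1)=190$. The open discs of radius $1/2$ centred at these points are disjoint and lie within distance $13/2$ of $w$. Comparing areas gives $190\le13^2=169$, which is false.

\medskip
{\it Step 4: widening the gate.}
Since $L>20$, the closed disc $D$ with centre $o$ and radius $19/2$ can be identified with a disc of the plane, in the coordinates of the gate. A non-trivial periodic translate of this disc is at distance at least $L-19>1$ from it. So, by Step 3, every contact is a pair of points of $D$ at Euclidean distance $1$ in these coordinates.

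For $s>1$ close to $1$, let $\xi_s$ be obtained by replacing each $w\in\xi\cap D$ by $sw$. When $t$ and $t'$ are also replaced by $st$ and $st'$, every contact gets length $s$, and the distances larger than $1$ remain so. Hence $\xi_s$ is a packing and $st,st'\in F(\xi_s)$. Put
$$h_s=\sqrt{1-s^2\cos^2\beta}\in(0,\sin\beta),\qquad t_s=(0,h_s),\qquad t_s'=(0,-h_s).$$
Then $(su,sv,t_s,t_s')$ is a gate. We have $st=t_s'+(s\sin\beta+h_s)\,e(0)$, and $s\sin\beta+h_s<1$ for $s$ close to $1$. So $st$ belongs to the set $M$ of this new gate, and $st'$ belongs to its set $M'$. By Lemma \ref{gate}(d), $t_s,t_s'\in F(\xi_s)$.

As $s\to1$, the packings $\xi_s+t_s$ and $\xi_s+t_s'$ converge to $\xi+t$ and $\xi+t'$. By Lemma \ref{decided}(a), we obtain a defect with $|t_s-t_s'|<|t-t'|$. This contradiction proves Theorem \ref{thm1}. \qed

\subsection{Proofs of Theorems \ref{thm2} and \ref{thm3}}

By Proposition \ref{markov}, only the statements on {\bf H7} have to be proved.

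\begin{proof}[Proof of Theorem \ref{thm2}(i)]
Let $\g$ and $\g'$ be allowed, and choose $\ell$ such that
$$\vp<\ell<\min\{\alpha,\ \delta(\g),\ \delta(\g'),\ 1/20\}.$$
The open set (\ref{allowed}) contains all the $\ell$-nets. The $\ell$-packings $\g$ and $\g'$ can be extended to $\ell$-nets by births. These births keep $\delta\ge\ell$ and do not increase $r$, so they stay in the allowed set. Theorem \ref{thm1} connects the two nets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(ii)]
Every point of $\T$ is at distance less than $\alpha\le\vp$ from an allowed configuration. Hence no birth links two allowed configurations, and no death either. The cardinality is thus constant on each class. We rescale so that $\vp=1$, and the torus has side $L>20$.

\medskip
{\it First case: $\alpha\ge0.635$.} We exhibit two allowed configurations with different cardinalities. Let $k\ge20$ be the largest integer less than $L$, and let $j\ge22$ be the largest even integer less than $2L/\sqrt3$. Put $h=L/j$, and let $a$ be either $L/k$ or $L/(k-1)$. Then
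$$1<a\le\frac{21}{19}<1.106,\qquad \frac{\sqrt3}{2}<h\le\frac{12}{11}\cdot\frac{\sqrt3}{2}<0.945 .$$
The lattice generated by $(a,0)$ and $(a/2,h)$ is $L$-periodic in both coordinates. Its Delaunay triangles are acute and isosceles, with base $a$ and height $h$. Their sides are longer than $1$. Their circumradius $h/2+a^2/(8h)$ increases with $a$ and $h$ in the above range, so it is less than $0.945/2+1.106^2/7.56<0.635$. The two lattices are allowed, and they have $jk$ and $j(k-1)$ points.

\medskip
{\it Second case: $\alpha<0.635$.} We show that no allowed configuration $\g$ is connected to its image by the rotation $\rho$ of angle $\pi/2$.

An empty circle has radius less than $0.635<1/\sqrt2$, so it carries at most three points, and the Delaunay triangulation is unique. Each of its angles has a sine larger than $1/1.27>\sin(2\pi/7)$, so each vertex has degree at most $6$. By Euler's formula on the torus, all the degrees are equal to $6$. The Delaunay graph of $\bar\g$ is therefore isomorphic to the graph of the regular triangular lattice. Moreover, two points are adjacent if and only if their distance is at most $\sqrt2$. Indeed, the edges are shorter than $1.27$, and if $|x-y|\le\sqrt2$, the closed disc with diameter $[x,y]$ contains no third point.

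Consider a move from $\g$ to an allowed configuration $\g'=\g-x+y$. By this description of the edges, the two Delaunay graphs induce the same plane graph on the lift of $\g-x$. Its non-triangular faces are the hexagons around the copies of $x$, and they are also the hexagons around the copies of $y$. We send each copy of $x$ to the copy of $y$ in the same hexagon, and we fix the other points. This is an isomorphism between the two Delaunay graphs, which commutes with the translations $\tau_i$, $i\in L\Z^2$.

If $\rho\g$ were connected to $\g$, composing $\rho$ with such isomorphisms would give an automorphism $\phi$ of the Delaunay graph of $\bar\g$ such that $\phi\tau_i=\tau_{\rho i}\phi$. Hence $\phi^6\tau_i=\tau_{-i}\phi^6$. Now an automorphism of the regular triangular lattice is an isometry whose linear part has order $1$, $2$, $3$ or $6$. Sixth powers of automorphisms are thus translations of that lattice, and they commute. Applied to $\phi^6$ and $\tau_i^6$, this gives $\tau_{6i}=\tau_{-6i}$, which is absurd for $i\neq0$.
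\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
In a triangle with circumradius $R$, the angle $\psi$ opposite to a side of length $a$ satisfies $\sin\psi=a/(2R)$. The angles of an $\ell$-net are therefore at least $\pi/6$, and all the $\ell$-nets are allowed.

Let $\g$ be allowed, and let $x$ be a point at distance $r(\g)$ from $\g$. We claim that $\g+x$ is allowed. Consider a Delaunay triangle of $\g+x$, with circumradius $R\le r(\g)<1$. Let $[y,y']$ be one of its sides and $\psi$ the opposite angle. If $y$ or $y'$ is a copy of $x$, then $|y-y'|\ge r(\g)$, so $\sin\psi\ge1/2$. Otherwise, the circumscribed circle passes through $y,y'\in\bar\g$ and is empty for $\g$. Slide its centre along the bisector of $[y,y']$, away from this segment, until the circle through $y$ and $y'$ carries a third point of $\bar\g$. We get a Delaunay triangle of $\g$ with side $[y,y']$ and circumradius at least $R$. Its angle opposite to $[y,y']$ lies in $(\alpha_0,\pi-\alpha_0)$, so $\sin\psi>\sin\alpha_0$. In both cases $\psi>\alpha_0$, which proves the claim.

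Given two allowed configurations $\g$ and $\g'$, choose $\ell<\min\{\delta(\g),\delta(\g'),1/20\}$. In each of them, repeat the above birth as long as $r>\ell$. The configurations remain allowed $\ell$-packings, so the procedure stops, and it stops at $\ell$-nets. Theorem \ref{thm1} connects these nets.
\end{proof}

\subsection{Proof of Proposition \ref{markov}}

If {\bf H7} fails, there are at least two classes. Each of them is open and non-empty, so it has a positive probability under $\bar P$. The chain never leaves its initial class, so it cannot converge to $\bar P$.

Assume {\bf H7}. Say that $\g\in\OO$ is accessible from $\g_0$ if the chain started at $\g_0$ visits each neighbourhood of $\g$ with positive probability. If $\g'\in\OO$ is one step away from $\g$, and $W$ is a neighbourhood of $\g'$, then $Q(\cdot,W)>0$ on a neighbourhood of $\g$. By induction, every allowed configuration is accessible from every other one.

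Choose $n$ small disjoint open discs such that the set $V$ of the configurations made of one point in each disc lies in $\OO$. Using moves only, we see that $Q^k(\g,E)>0$ for all $\g\in V$, all $k\ge n$ and all $E\subset V$ with $\pi^z(E)>0$. So the chain is irreducible with respect to the restriction of $\pi^z$ to $V$, and it is aperiodic. An irreducible and aperiodic chain with an invariant probability measure, on a countably generated space, converges to it in total variation from almost every state (\cite{RR04}, Theorem 4). Hence the algorithm converges from $\bar P$-almost every configuration.

Now let $(X_k)$ start from an arbitrary $\g_0\in\OO$. Following the approach of \cite{RR06}, we show that all the initial points are eventually killed or moved. Almost surely, $X_k\cap\g_0$ is non-increasing in $k$. For $\xi\subset\g_0$, let $m_\xi$ be the image of $f(\xi\cup\eta)\,\pi^z(d\eta)$ by the map $\eta\mapsto\xi\cup\eta$. This measure is finite by {\bf A}. Since new points are drawn from densities, the law of $X_k$ on the event $\{X_k\cap\g_0=\xi\}$ is absolutely continuous with respect to $m_\xi$.

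Let $\xi\neq\emptyset$, and let $Q_\xi$ be the sub-Markov kernel obtained from $Q$ by removing the accepted transitions which kill or move a point of $\xi$. The acceptance probabilities are unchanged, so the detailed balance computation for $Q$, applied to the points outside $\xi$, shows that $Q_\xi$ is symmetric with respect to $m_\xi$. The probability $\varphi=\lim_kQ_\xi^k1$ that no point of $\xi$ is ever killed or moved satisfies $\varphi=Q_\xi\varphi$. Therefore
$$\int\varphi\,dm_\xi=\int Q_\xi\varphi\,dm_\xi=\int\varphi\;Q_\xi1\,dm_\xi .$$
Since $\OO$ is open, a small move of a point of $\xi$ is always possible, so $Q_\xi1<1$. It follows that $\varphi=0$ $m_\xi$-almost everywhere.

Hence $X_k\cap\g_0$ is eventually empty, almost surely. As $m_\emptyset=\bar P$, the law of $X_k$ is absolutely continuous with respect to $\bar P$, up to a mass which tends to $0$. Convergence from $\g_0$ follows from the almost everywhere convergence, by the Markov property and dominated convergence. \qed

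\end{document}
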